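# Freezing of high-order U-statistics in high-dimensional white noise testing: stable limits, the wrong maximum, and an optimal range of orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_a$-type $U$-statistics for high-dimensional white noise are meant to pass from a sum-type test at $a=2$ to the maximum-type test as $a$ grows. We show that a passage from a sum to a maximum does occur, but that it ends at a different maximum. For independent symmetric components, we find the null limit at every order $T^{\epsilon_0}\le a\le T^{1-\epsilon_0}$. It is Gaussian up to an explicit critical order $a_*\asymp\sqrt{T\log p}$, and symmetric stable with index $2a_*/a$ beyond it. For $a\gg a_*$ one entry dominates, namely the sample cross-autocovariance with the largest estimated standard error. In all three phases the statistic is asymptotically independent of the largest sample autocorrelation, and we compute exactly how much power it loses. We also show that such orders are unnecessary. A scan over $a\le\log p$ detects, up to a factor $1+\varepsilon$ in signal strength, every profile of autocorrelations that any test can detect without knowing their locations.

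## 1. Introduction

White noise tests are the standard check on a fitted time series model, and they are now applied to panels whose dimension $p$ rivals or exceeds the length $T$. For a centred series $\{\mathbf x_t\}_{t=1}^T$ in $\mathbb R^p$, the problem is

$$H_0:\ \mathbf x_1,\dots,\mathbf x_T\text{ are independent}\qquad\text{vs.}\qquad H_1:\ \text{the series is serially correlated}.\tag{1}$$

Write $\boldsymbol\Sigma_\tau=\mathrm E(\mathbf x_t\mathbf x_{t-\tau}^\top)=(\sigma_{i,j,\tau})$ and $\sigma_{ij}=\sigma_{i,j,0}$. Let $\hat\rho_{i,j,\tau}$ denote the sample autocorrelations.

Three kinds of test are relevant here. The maximum-type statistic of Chang et al. (2017),

$$M_q=\max_{1\le\tau\le q}\ \max_{i,j}|\hat\rho_{i,j,\tau}|,$$

targets sparse alternatives. Sum-type statistics (Li et al., 2019; Chang et al., 2026) target dense ones. The third kind seeks to adapt: Feng et al. (2022) combine a maximum with a sum, and Xu (2026) introduces $U$-statistics $U_q(a)$ aimed at $\sum\sigma_{i,j,\tau}^a$. Xu proves that finitely many fixed orders are asymptotically normal and independent. The construction follows He et al. (2021); see also Zhang et al. (2023).

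The case for this family rests on two expectations: that $a\to\infty$ leads to the maximum-type test, and that the orders in between cover intermediate sparsity. Fixed-order theory can confirm neither. He et al. (2021, Remark 2.3) note an extension of their limit theorem only to orders bounded by some power of $\min(\log T,\log p)$.

We show that the first expectation is false and that the second holds in a strong form. There are three results.

1. We determine the null law at all polynomial orders (Theorem 1). A freezing transition occurs at an order $a_*\asymp\sqrt{T\log p}$ that depends on the kurtosis. Beyond it the limit runs through all symmetric stable laws, and it ends at a maximum of fourth-order statistics.
2. We find the exact detection threshold of these orders for a single autocorrelation (Theorem 2). It deteriorates without bound as $a/a_*$ grows.
3. We characterize the detectable profiles of autocorrelations, and show that one scan over $a\le\log p$ detects them all, up to a factor $1+\varepsilon$ (Theorems 3 and 4, Corollary 1). This part allows cross-sectional dependence and vector moving average alternatives.

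A single elementary symmetric polynomial of growing order was studied by Móri and Székely (1982), van Es and Helmers (1988) and Major (1999). We borrow the saddle-point approach of the first and last of these papers. Transitions from Gaussian to stable limits for sums of *independent* random exponentials are known from the random energy model (Derrida, 1981; Ben Arous et al., 2005; Kabluchko and Klimovsky, 2014). The boundary in Theorem 3 is that of Ingster (1997) and Donoho and Jin (2004). Cai and Wu (2014) treat general sparse mixtures, and Chen et al. (2023) treat covariance matrices of independent samples. Kock and Preinerstorfer (2023) construct, in a sequence model, a test that dominates all fixed-norm tests.

Our main task is to show that a random energy model is hidden in $U_q(a)$, although its $qp^2$ terms are built from only $pT$ observations. Each term is an amplitude times a cosine. A short final stretch of the sample leaves the amplitudes unchanged but randomizes the phases, and a moment bound indexed by graphs shows that these phases act as if they were independent.

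Section 2 defines the statistic, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Basic Setup and Statistic

### 2.1. Notation and asymptotic conventions

Limits are taken as $T\to\infty$. The letter $C$ denotes constants that do not depend on $T$, $p$ or $a$, and $\Phi$ is the standard normal distribution function. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if its complement eventually has probability at most $\exp(-T^{1/C})$.

An *entry* is a triple $e=(i,j,\tau)$ with $1\le\tau\le q$. The set $\mathcal O$ of off-diagonal entries, those with $i\ne j$, has $N=qp(p-1)$ elements.

### 2.2. Construction of the test statistic

Fix the number of lags $q$ and a gap $g\ge q$. Put $Y_t^e=x_{i,t}x_{j,t-\tau}$ for $t>q$, and $Y_t^e=0$ otherwise. Let $S_t^e(a)$ be the sum of $Y^e_{t_1}\cdots Y^e_{t_a}$ over $q<t_1<\dots<t_a\le t$ with all $t_{k+1}-t_k>g$. Set $S_t^e(0)=1$. Then

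$$S_t^e(a)=S_{t-1}^e(a)+Y_t^e\,S^e_{t-g-1}(a-1).\tag{2}$$

We write $S^e(a)=S^e_T(a)$. This sum has $n_a=\binom{T-q-(a-1)g}{a}$ terms. For even $a$, define

$$U_q(a)=\frac1{n_a}\sum_eS^e(a),\qquad \sigma^2(a)=\frac{q\,\nu_a^2}{n_a},\qquad \nu_a=\sum_{i,j}\sigma_{ij}^a.\tag{3}$$

The statistic of Xu (2026) is the case $g=q$. Under $H_0$, terms with different time indices or lags are orthogonal, so $\sigma^2(a)$ is the exact variance at every order. Let $\hat\nu_a$ be the average of $(\sum_i\prod_kx_{i,t_k})^2$ over the same $n_a$ tuples.

We use one result of Xu (2026, Theorems 1 and 2). Let $\mathbf x_t=\boldsymbol\Sigma_0^{1/2}\mathbf z_t$, where the $z_{it}$ are independent and standardized with bounded fourth moments. Suppose that $\sigma_{ii}=1$, that $\||\boldsymbol\Sigma_0|\|_2\le C$, that all third moments of $\mathbf x_t$ vanish, and that

$$|\mathrm Ex_{i,t}x_{j,t}x_{k,t}x_{l,t}|\le C(|\sigma_{ij}\sigma_{kl}|+|\sigma_{ik}\sigma_{jl}|+|\sigma_{il}\sigma_{jk}|).$$

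Then, for $g=q$ and fixed even orders, the $U_q(a)/\sigma(a)$ converge jointly to independent standard normals, and $\hat\nu_a/\nu_a\to1$ in probability. We call these hypotheses *Xu's conditions*.

Two statistics of each entry will govern the theory:

$$Z_e=\frac1{\sqrt T}\sum_tY_t^e,\qquad L_e=\frac1T\sum_{|s-t|\le g}Y_s^eY_t^e.\tag{4}$$

The first is the normalized sample autocovariance. The second is the usual truncated-kernel estimate of its null variance.

## 3. Main Results

### 3.1. Asymptotic distribution under the null hypothesis

**Assumption 1.** The vectors $\mathbf z_t$ are i.i.d. with independent components satisfying $\mathrm Ez_{it}=0$, $\mathrm Ez_{it}^2=1$ and $\mathrm E\exp(z_{it}^2/C_0)\le2$, for a fixed $C_0\ge3$. Moreover, $p\to\infty$ and $\log p=T^{o(1)}$.

**Assumption 2.** $\mathbf x_t=\mathbf z_t$, and all $z_{it}$ have one fixed symmetric law, with fourth moment $m_4$.

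Define the critical order by

$$a_*=2\sqrt{T\log p/v},\qquad v=m_4^2-1+4g.\tag{5}$$

**Theorem 1 (Three phases).** *Let Assumptions 1 and 2 hold, and fix $\epsilon_0\in(0,1/2)$. Let $a=a_T$ be even, with $T^{\epsilon_0}\le a\le T^{1-\epsilon_0}$ and $a/a_*\to c\in[0,\infty]$.*

*(i) Gaussian phase. If $c<1$, then*

$$\frac{U_q(a)}{b_T\,\sigma(a)}\xrightarrow{d}N(0,1),\qquad b_T^2=\frac2\pi\sqrt{\frac{(1-c^2)\log p}{a}}.$$

*(ii) Stable phase. If $1\le c<\infty$, there are constants $b_T=a^{-1/4}p^{-(c-1)^2+o(1)}$ such that $U_q(a)/\{b_T\sigma(a)\}$ converges to the law with characteristic function $\exp(-|s|^{2/c})$.*

*(iii) Maximum phase. If $c=\infty$, let $e^*$ maximize $L_e$ over $\mathcal O$, and define $u$ by $1-\Phi(u)=1/N$. Then $U_q(a)=\{1+o_P(1)\}S^{e^*}(a)/n_a$. Moreover, for suitable constants $m_T$,*

$$\frac{2a_*}{a}\bigl\{\log|U_q(a)|-m_T\bigr\}=u\Bigl\{\sqrt{T/v}\,(L_{e^*}-1)-u\Bigr\}+o_P(1),$$

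*and both sides converge to the standard Gumbel law.*

*In each phase, the normalized statistic is asymptotically independent of $TM_q^2-2\log N+\log\log N$.*

**Remark 1.** Roughly, $S^e(a)$ has size proportional to $L_e^{a/2}\exp(Z_e^2/4)$. It is the standard error that is raised to the power $a$, while the weight given to the autocovariance does not grow with $a$. The fluctuations of $L_e$ have order $T^{-1/2}$, and they take over at $a_*$. For Gaussian data with $g=q=1$, we have $a_*=\sqrt{T\log p/3}$. This is about $11$ when $(p,T)=(50,100)$.

**Remark 2.** Since $b_T\to0$, the exact standard deviation $\sigma(a)$ is not the scale of the statistic, even in the Gaussian phase. Independence across orders also fails: by (iii), any two orders far above $a_*$ have asymptotically identical normalized log-moduli.

### 3.2. Power analysis under alternatives

Consider first the alternative for which $M_q$ is designed:

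$$x_{1,t}=\sqrt{1-\theta^2}\,z_{1t}+\theta z_{2,t-1},\qquad x_{i,t}=z_{it}\ \ (i\ge2),\qquad T\theta^2=4\gamma\log p,\tag{6}$$

with $\gamma>0$ fixed. The test based on $M_q$ is consistent when $\gamma>1$.

**Theorem 2 (Loss of power).** *Let $\mathbf z_t$ and $a$ be as in Theorem 1, and let $\mathbf x_t$ follow (6). Put*

$$\gamma(c)=\begin{cases}1+c^2,&0\le c\le1,\\ 2c,&1\le c\le\infty.\end{cases}$$

*If $\gamma<\gamma(c)$, the normalized statistic has the same limit law as under $H_0$. If $\gamma>\gamma(c)$, then $|U_q(a)|/\{b_T\sigma(a)\}\to\infty$ in probability.*

Thus, once $U_q(a)$ has become a maximum, it is blind to (6) for every $\gamma$. We now turn to the orders that are useful.

**Assumption 3.** $\mathbf x_t=\sum_{k=0}^m\mathbf A_k\mathbf z_{t-k}$, with $m\ge1$ fixed, $\sigma_{ii}=1$ and $\|\mathbf A_k\|_2\le C_0$. Every row of $\mathbf A_1,\dots,\mathbf A_m$ has Euclidean norm at most $\eta_T$, for a given sequence with $T^{-1/4}\le\eta_T\to0$.

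Take $g\ge q+m$. Choose positive thresholds $\omega_2,\omega_4,\dots$ with $\sum\omega_a^{-2}<\infty$, $\log\omega_a=o(a)$ and $\prod\Phi(\omega_a)=1-\alpha$. The *scan test* rejects if

$$U_q(a)>\omega_a\sqrt{q/n_a}\,\max(\hat\nu_a,p)\quad\text{for some even }a\le\log p.\tag{7}$$

Let $\mu_e=\sqrt T\sigma_{i,j,\tau}$, and let $\mu_{(k)}$ be the $k$th largest $|\mu_e|$. Define

$$\lambda_k=\begin{cases}2\sqrt{\log p}-\sqrt{2\log k},&1\le k\le\sqrt p,\\ \sqrt{2\log(p/k)},&\sqrt p<k\le p.\end{cases}\tag{8}$$

**Theorem 3 (Size and power of the scan).** *Let Assumption 1 hold. Under $H_0$ and Xu's conditions, the size of (7) tends to $\alpha$. Under Assumption 3, its power tends to one if either*

- *$\sum_e\mu_e^2/p\to\infty$, or*
- *$\mu_{(k)}\ge(1+\varepsilon)\lambda_k$ for a fixed $\varepsilon>0$ and some $k=k_T=o(p)$.*

A *profile* is a list $\mathbf h=(h_1\ge\dots\ge h_s>0)$, depending on $T$, with $s\le p^2/400$. Set $h_k=0$ for $k>s$. Let $\mathcal A(\mathbf h)$ be the class of processes that satisfy Assumptions 1 and 3 and have $\mu_{(k)}\ge h_k$ for all $k\le s$.

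**Theorem 4 (Lower bound).** *Suppose that $\sum h_k^2\le C_1p$, and that $h_k\le(1-\varepsilon)\lambda_k$ for all $k\le p/C_1$, where $C_1\ge1$ and $\varepsilon\in(0,1)$ are fixed. Then any tests whose size under i.i.d. $N(\mathbf 0,\mathbf I_p)$ data tends to zero have minimum power over $\mathcal A(\mathbf h)$ tending to zero.*

**Corollary 1 (Optimality for every profile).** *Suppose that some sequence of tests, which may depend on $\mathbf h$, separates i.i.d. $N(\mathbf 0,\mathbf I_p)$ data from $\mathcal A(\mathbf h)$ with both error probabilities tending to zero. Then, for every $\varepsilon>0$, the power of (7) tends to one uniformly over $\mathcal A((1+\varepsilon)\mathbf h)$.*

### 3.3. Computation of the statistics

Recursion (2) is the dynamic program of Xu (2026). One pass produces all orders up to a given one, and the same recursion yields $\hat\nu_a$. The scan therefore costs $O(qp^2T\log p)$ operations and needs no resampling.

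## 4. Technical Proofs

Put $\delta=\epsilon_0/100$; for Theorem 3, any fixed $\epsilon_0$ will do. Since $\log p=T^{o(1)}$, estimates that hold w.o.p., uniformly in their indices, hold simultaneously for $(pT)^{O(1)}$ indices.

**Lemma 1.** *Let $V_t$ be a stationary, centred, $m'$-dependent sequence in $\mathbb R^d$, with $m'$ and $d$ bounded and $\Pr(|V_t|>y)\le C\exp(-y^{1/C})$. Let $\Omega$ be its long-run covariance.*

*(a) For $n\le T$, we have $|\sum_{t\le n}V_t|\le\sqrt n\,T^\delta$ w.o.p.*

*(b) The vector $T^{-1/2}\sum_{t\le T}V_t$ can be coupled with an $N(0,\Omega)$ vector so that they differ by at most $T^{-1/5}$ w.o.p.*

**Proof.** For (a), truncate at $T^{\delta/2}$ and apply Hoeffding's inequality to each residue class modulo $m'+1$.

For (b) we use Zaitsev (1987, Theorem 1.1) together with Strassen's theorem. A sum of independent centred vectors of norm at most $b$ can be coupled with a Gaussian vector of equal covariance so that their distance exceeds a given $y$ with probability at most $C_d\exp\{-y/(C_db)\}$.

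Form blocks of length $\lfloor\sqrt T\rfloor$, separated by $m'$ indices. As in (a), each normalized block sum is $O(T^{\delta-1/4})$ w.o.p., and so is the normalized sum of the leftover terms. Truncating and recentring the block sums at this level changes their moments by exponentially small amounts. Their total covariance is $\Omega+O(T^{-1/2})$, whose square root is $\Omega^{1/2}+O(T^{-1/4})$. Now take $y=T^{-1/5}/2$. ∎

Let $G_t^e(w)=\sum_{k\ge0}S_t^e(k)(w/\sqrt T)^k$.

**Lemma 2.** *Under Assumption 1 and either Assumption 2 or 3, there are an integer $M$ and bounded constants $\pi_k^e$ such that w.o.p., for all $e$ and all complex $w$ with $|w|\le4T^{(1-\epsilon_0)/2}$,*

$$\log G_T^e(w)=wZ_e-\frac{w^2}2L_e+\sum_{k=3}^M\pi_k^eT^{1-k/2}w^k+\Delta_e(w),\tag{9}$$

*where $\Delta_e$ is analytic and $|\Delta_e(w)|\le CT^{\delta-1}|w|^3$.*

**Proof.** W.o.p. all $|Y_t^e|\le T^\delta$. Drop $e$, and put $\zeta=w/\sqrt T$ and $\rho=|\zeta|T^\delta=O(T^{-\epsilon_0/3})$. By (2), the ratios $\varrho_t=G_t/G_{t-1}$ satisfy

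$$\varrho_t=1+\zeta Y_t/(\varrho_{t-1}\cdots\varrho_{t-g}).$$

Induction on $t$ gives $|\varrho_t-1|\le2\rho$. Substituting the recursion into itself $M$ times gives

$$\log\varrho_t=\sum_{k=1}^M\zeta^kP_k(Y_t,\dots,Y_{t-(k-1)g})+O(\rho^{M+1}).\tag{10}$$

Here $P_k$ is a fixed real homogeneous polynomial of degree $k$, with $P_1=Y_t$ and $P_2=-Y_t^2/2-Y_t\sum_{l=1}^gY_{t-l}$. Choose $M$ so that $\rho^{M-2}\le1/T$, and let $\pi_k$ be the stationary mean of $P_k$. Sum over $t$ and apply Lemma 1(a) to the terms with $k\ge3$. ∎

Until the end of the proof of Theorem 1, we work under its hypotheses. Put $\kappa=m_4-1$. Let $v_e=v$ for $e\in\mathcal O$ and $v_e=v+6\kappa$ for diagonal $e$. Set

$$R_e=\sqrt{T/v_e}\,(L_e-1).$$

**Lemma 3.** *The constants $\pi_k^e$ vanish for odd $k$, do not depend on $e\in\mathcal O$, and satisfy*

$$2\pi_4^e+g+\tfrac12=-v_e/2.\tag{11}$$

*Each $(R_e,Z_e)$ has long-run covariance $\mathbf I_2$. For distinct $e,f\in\mathcal O$, the only possibly nonzero cross-covariance is between $R_e$ and $R_f$. It lies in $[0,1/6]$ if $e$ and $f$ share one component, and in $[0,1/3]$ if they share two.*

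**Proof.** For every entry, the signs of the $Y_t$ may be taken to be independent fair signs, independent of the moduli. For a diagonal entry this holds because the pairs $\{t-\tau,t\}$ form a forest. Hence only monomials that are even in each $Y_t$ have nonzero mean. This disposes of odd $k$ and of the covariance between $R_e$ and $Z_e$. For $e\in\mathcal O$, the $Y_t$ are i.i.d. with a law that does not depend on $e$.

Set all but $Y_s$ and $Y_t$ equal to zero. Then $G_T=1+\zeta(Y_s+Y_t)$ if $0<t-s\le g$, and $G_T$ factorizes if $t-s>g$. Therefore

$$\pi_4=-\tfrac14\mathrm EY_t^4-\tfrac32\sum_{l=1}^g\mathrm EY_t^2Y_{t-l}^2.$$

The last sum equals $g$ off the diagonal and $g+\kappa$ on it, which gives (11).

With $y_{it}=x_{i,t}^2-1$, the $t$th summand of $T(L_e-1)$ is

$$y_{it}+y_{j,t-\tau}+y_{it}y_{j,t-\tau}+2Y_t\sum_{l=1}^gY_{t-l}.$$

Its long-run variance is $2\kappa+\kappa^2+4g=v$ for $i\ne j$, and $4\kappa+\kappa^2+4(g+\kappa)=v+6\kappa$ for $i=j$. Distinct off-diagonal entries are correlated only through the terms linear in $y$. These contribute $\kappa/v$ for each shared component, and $v\ge\kappa^2+2\kappa+4\ge6\kappa$. ∎

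Let $K_e(w)=-w^2/2+\sum_{k\ge4}\pi_k^eT^{1-k/2}w^k$. The real function $f_e(r)=K_e(\mathrm ir)-a\log r$ is strictly convex on $[\sqrt a/2,2\sqrt a]$, with minimizer $r_e=\sqrt a\{1+O(a/T)\}$. Define

$$\Lambda_e=T^{a/2}(\pi a)^{-1/2}e^{f_e(r_e)},\qquad\beta_e=a\sqrt{v_e/T}.$$

For $e\in\mathcal O$ we omit the subscript, so that $\beta=2(a/a_*)\sqrt{\log p}$.

If $c<\infty$, then $a^3/T^2\to0$. Consequently

$$f_e(r_e)=\frac a2(1-\log a)+\pi_4^e\frac{a^2}T+o(1),\qquad n_a\sim\frac{T^a}{a!}e^{-(g+1/2)a^2/T}.$$

Stirling's formula and (11) give

$$\Lambda_e^2\sim n_a\sqrt{2/(\pi a)}\,e^{-\beta_e^2/2}\qquad(c<\infty).\tag{12}$$

Let $T_0=T-\lceil T^{1+\epsilon_0/4}/a\rceil$ and $\mathcal G=\sigma(\mathbf x_t:t\le T_0)$. Define $\bar Z_e$ and $\bar R_e$ by keeping only the summands with $t\le T_0$ in $Z_e$ and $R_e$. By Lemma 1(a), they differ from $Z_e$ and $R_e$ by at most $T^{-\epsilon_0/4}$ w.o.p. The *amplitude* and *phase* of an entry are

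$$\mathsf A_e=\Lambda_e\exp\Bigl(\frac{\beta_e\bar R_e}2+\frac{\bar Z_e^2}4\Bigr),\qquad \phi_e=\arg G^e_{T_0}(\mathrm ir_e)-\frac{a\pi}2+\frac{r_e}{\sqrt T}\sum_{t>T_0+q}Y_t^e.$$

The amplitudes are $\mathcal G$-measurable.

**Lemma 4.** *W.o.p., for all $e$,*

$$S^e(a)=\mathsf A_e\,e^{O(\beta T^{-\delta})}\bigl\{\cos\phi_e+O(T^{-\delta})\bigr\}.\tag{13}$$

*Moreover, $\mathrm E\{\exp(\mathrm i\sum_{e\in\mathcal O}k_e\phi_e)\mid\mathcal G\}\to0$, uniformly over nonzero integer vectors $(k_e)$ of bounded $\ell_1$-norm.*

**Proof.** Drop $e$. With $w=\mathrm ire^{-\mathrm iy/r}$, Cauchy's formula gives

$$S(a)=\frac{T^{a/2}}{\pi r}\,\mathrm{Re}\int_{|y|\le\pi r/2}G_T(w)\,w^{-a}\,dy.$$

By (9), $\log G_T(w)=K(w)+wZ+D(w)$, where $D(w)=-w^2(L-1)/2+\Delta(w)$. W.o.p. we have $|Z|\le T^\delta$, and $|D'(w)|\le CT^\delta\sqrt{a/T}$ for $|w|\le2\sqrt a$.

Divide the integrand by its value at $y=0$. The function $K(w)-a\log w$ is stationary at $\mathrm ir$. So for $|y|\le T^{2\delta}$ the quotient is

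$$\exp\{-y^2+yZ+O(T^{6\delta-\epsilon_0/2})\}.$$

Since $K$ is even and $1-\cos2k\varphi\le2k^2\sin^2\varphi$, on the whole contour

$$\mathrm{Re}\{K(w)-K(\mathrm ir)\}=-\{1+O(a/T)\}r^2\sin^2(y/r)\le-y^2/3.$$

The quotient therefore has modulus at most $\exp(-y^2/3+2T^\delta|y|)$, and the range $|y|>T^{2\delta}$ is negligible. As $\int e^{-y^2+yZ}dy=\sqrt\pi e^{Z^2/4}$, we obtain

$$S(a)=\frac{T^{a/2}|G_T(\mathrm ir)|}{\sqrt\pi\,r^{a+1}}\,e^{Z^2/4}\Bigl\{\cos\Bigl(\arg G_T(\mathrm ir)-\frac{a\pi}2\Bigr)+O(T^{-\delta})\Bigr\}.$$

By (9), $\log|G_T(\mathrm ir)|=K(\mathrm ir)+\beta_eR/2+O(\beta T^{-\delta})$. By (10), $\mathrm{Im}\log\varrho_t=rY_t/\sqrt T+O(\rho^3)$ at $w=\mathrm ir$. The errors for $t>T_0$ add up to $O(T^{3\delta-\epsilon_0/4})$. This proves (13).

For the last claim, fix $J>0$ and consider the final $\lfloor JT/a\rfloor$ summands of $\sum k_e\phi_e$. The $q$ summands just before them contribute $o_P(1)$. Once those are removed, the final part is independent of the remaining summands and of $\mathcal G$. By the central limit theorem for $q$-dependent sequences, it tends to $N(0,J\sum k_e^2)$. Only finitely many joint laws occur, so the convergence is uniform. The upper limit of the modulus is thus at most $e^{-J/2}$. Let $J\to\infty$. ∎

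The errors in (13) cannot be summed in absolute value over $N$ entries. The next lemma avoids doing so. Write $J_0(x)=\mathrm E\exp(\mathrm ix\cos\Theta)$, where $\Theta$ is uniform on $[0,2\pi]$.

**Lemma 5 (Random phases).** *Let $c<\infty$, and let $B$ be constants such that $\|\mathsf A\|=(\sum_{\mathcal O}\mathsf A_e^2)^{1/2}=O_P(\Lambda B)$. Then, for each $s$,*

$$\mathrm E\Bigl[\exp\Bigl\{\frac{\mathrm is}{\Lambda B}\sum_{\mathcal O}S^e(a)\Bigr\}\Bigm|\mathcal G\Bigr]-\prod_{\mathcal O}J_0\Bigl(\frac{s\mathsf A_e}{\Lambda B}\Bigr)\xrightarrow{P}0.$$

**Proof.** Let $\psi_e=S^e(a)/\mathsf A_e$ when this ratio has modulus at most $2$, and let $\psi_e=0$ otherwise. By (13), w.o.p. no truncation occurs.

For $e=(i,j,\tau)$ and $l\in\{i,j\}$, let $\mathrm E_l$ integrate out $(x_{l,t})_{t>T_0}$. Then $\mathrm E_lS^e(a)$ equals $S^e_{T_0}(a)$ or $S^e_{T_0+\tau}(a)$. Counting tuples shows that its second moment is at most $n_a\exp(-T^{\epsilon_0/4}/2)$. By Cauchy–Schwarz, the part of $S^e(a)$ removed by truncation has $L^1$-norm at most $\sqrt{n_a}\exp(-T^{1/C})$.

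W.h.p. all $|\bar R_e|\le3\sqrt{\log p}$, and then (12) gives $\min\mathsf A_e\ge\sqrt{n_a}\exp(-T^{o(1)})$. Markov's inequality now shows that w.h.p.

$$\max_{e,l}\mathrm E\bigl(|\mathrm E_l\psi_e|\bigm|\mathcal G\bigr)\le\exp(-T^{1/C}).$$

Put $\mathsf w_e=\mathsf A_e/\|\mathsf A\|$, and let $\Theta_e$ be independent copies of $\Theta$. We compare the conditional $k$th moments of $\sum\mathsf w_e\psi_e$ and $\sum\mathsf w_e\cos\Theta_e$. Regard a tuple $(e_1,\dots,e_k)$ as a multigraph on the components.

Suppose that some vertex has degree one. The corresponding moment of the $\cos\Theta_e$ is zero, and that of the $\psi_e$ is at most $2^k\exp(-T^{1/C})$ in modulus. There are at most $N^k$ such tuples, so their total is negligible.

For all other tuples, the two moments differ by $o_P(1)$ uniformly. This follows from Lemma 4 on expanding the cosines into exponentials. For each graph shape and choice of lags, the sum of $\prod\mathsf w_{e_l}$ over the vertex labels is at most one. Indeed, sum out one label at a time using

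$$\sum_i\prod_{l=1}^df_l(i)\le\prod_{l=1}^d\|f_l\|_2\qquad(d\ge2,\ f_l\ge0).$$

This is a case of Finner's (1992) inequality.

All conditional moments therefore agree asymptotically. The even moments of $\sum\mathsf w_e\cos\Theta_e$ are bounded by those of a standard normal. By Taylor's theorem, the two conditional characteristic functions agree asymptotically, uniformly on compact sets. Evaluate them at $s\|\mathsf A\|/(\Lambda B)=O_P(1)$. ∎

Let $\xi=(\xi_1,\xi_2)$ be standard normal in $\mathbb R^2$.

**Lemma 6 (Decoupling).** *Let $F=F_T:\mathbb R^2\to[0,2]$, and let $F^+$ and $F^-$ be its supremum and infimum over balls of radius $T^{-\delta}$. If $N\mathrm EF^\pm(\xi)\to\ell<\infty$, then*

$$\mathrm E\prod_{\mathcal O}\{1-F(\bar R_e,\bar Z_e)\}\to e^{-\ell}.$$

**Proof.** We use dependency neighbourhoods, as in Arratia et al. (1989). Write $F_e=F(\bar R_e,\bar Z_e)$, and write $e\sim f$ if distinct entries share a component. Then $F_e$ is independent of the family of all its non-neighbours.

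Since $|1-F|\le1$, deleting the neighbours of $e$ from a product of factors $1-F_f$ changes it by at most $\sum_{f\sim e}F_f$. Factoring out the entries one at a time gives

$$\Bigl|\mathrm E\prod(1-F_e)-\prod(1-\mathrm EF_e)\Bigr|\le\sum_{e\sim f}(\mathrm EF_eF_f+\mathrm EF_e\,\mathrm EF_f).$$

By Lemma 1(b), $N\mathrm EF_e\to\ell$. Gaussian hypercontractivity (Nelson, 1973) gives $\mathrm EF^+(\xi)F^+(\xi')\le\|F^+\|_{1+\rho}^2$ for jointly Gaussian standard vectors whose cross-covariance has norm at most $\rho$. The right side is $O(N^{-2/(1+\rho)})$.

By Lemmas 1(b) and 3, pairs sharing one component contribute $O(p^3p^{-24/7})$. Pairs sharing two contribute $O(p^2p^{-3})$. Both tend to zero. ∎

**Proof of Theorem 1.**

*Step 1: the normalization for $c<\infty$.* Let $W=\exp(\beta\xi_1+\xi_2^2/2)$ and $\Psi(s)=N\mathrm E\{1-J_0(s\sqrt W/B)\}$. Define

$$\chi(x)=\frac{4\{1-J_0(\sqrt x)\}}x,\qquad I(y)=\int\chi(e^{z^2/2-y})\frac{dz}{\sqrt{2\pi}}.$$

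We have $0<\chi(x)\le\min(1,8/x)$ and $\chi(0+)=1$. Hence $0<I(y)\le8e^y$, and $I(y)\sim2\sqrt{y/\pi}$ as $y\to\infty$. Exponential tilting of $\xi_1$ gives, for $s\ne0$,

$$\Psi(s)=\frac{s^2Ne^{\beta^2/2}}{4B^2}\,\mathrm EI\bigl(2\log B-\beta^2-2\log|s|+\beta\xi_1\bigr).\tag{14}$$

If $c<1$, take $B^2=Ne^{\beta^2/2}\sqrt{2(1-c^2)\log p/\pi}$. Then $2\log B-\beta^2\sim2(1-c^2)\log p$, while $\beta=O(\sqrt{\log p})$. Thus $\Psi(s)\to s^2/2$.

If $c\ge1$, write $2\log B=(1+d)\beta^2$ and $w_T(y)=\exp\{dy-y^2/(2\beta^2)\}$. Then (14) becomes

$$\Psi(s)=\frac{s^2Ne^{-(1+d)^2\beta^2/2}}{4\beta\sqrt{2\pi}}\int I(y-2\log|s|)\,w_T(y)\,dy.$$

For fixed $d\in(-1,0)$ this gives $\Psi(1)=p^{2-2c^2(1+d)^2+o(1)}$. For fixed $d>0$, (14) gives $\Psi(1)\to0$. By continuity, we can choose $d=d_T\to1/c-1$ with $\Psi(1)=1$. Then

$$\Psi(s)=s^2\int I(y-2\log|s|)\,w_T(y)\,dy\Big/\int I(y)\,w_T(y)\,dy.$$

For $c>1$, dominated convergence gives $\Psi(s)\to|s|^{2/c}$. For $c=1$, both integrals diverge by Fatou's lemma, while their parts over any fixed half-line $(-\infty,y_0]$ stay bounded. Since $I(y-2\log|s|)/I(y)\to1$ as $y\to\infty$, we get $\Psi(s)\to s^2$.

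In all cases $B=p^{\gamma(c)+o(1)}$. By (12), the constants $\Lambda B/\{n_a\sigma(a)\}$ have the asymptotics stated for $b_T$.

*Step 2: sets of $O(p)$ entries are negligible.* Let $\mathcal R$ be a deterministic set of $O(p)$ entries. We claim that

$$\sum_{\mathcal R}\mathsf A_e=o_P(\Lambda B)\quad(c<\infty),\qquad\sum_{\mathcal R}\mathsf A_e\le\Lambda e^{0.9\beta\sqrt{\log p}}\ \text{ w.h.p.}\quad(c=\infty).\tag{15}$$

By Lemma 1(b), w.h.p. $|\bar R_e|$ and $|\bar Z_e|$ are at most $\sqrt{3\log p}$ on $\mathcal R$. For $c<\infty$, (12) and $\beta_e\ge\beta$ then give

$$\mathsf A_e\le2\Lambda\exp\bigl[\{\beta^2-(\beta-\sqrt{3\log p})_+^2+\bar R_e^2+\bar Z_e^2\}/4\bigr].$$

Since $\mathrm Ee^{|\xi|^2/4}=2$, the sum of $\exp\{(\bar R_e^2+\bar Z_e^2)/4\}$ over $\mathcal R$ is $O_P(p)$. For $c<1$ this suffices, because $B\asymp pe^{\beta^2/4}(\log p)^{1/4}$. For $c\ge1$ the resulting bound is $\Lambda p^{1/4+\sqrt3c+o(1)}$, and $1/4+\sqrt3c<2c$.

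Now let $c=\infty$ and let $e$ be diagonal. If $\kappa>0$, comparing the two minima that define $\Lambda_e$ and $\Lambda$, and using (11), gives

$$\log(\Lambda_e/\Lambda)=-\{1+o(1)\}(\beta_e^2-\beta^2)/4.$$

If $\kappa=0$, both sides vanish, because the $Y_t^e$ are i.i.d. signs for every entry. As $\beta\gg\sqrt{\log p}$, every $e\in\mathcal R$ satisfies

$$\log(\mathsf A_e/\Lambda)\le\tfrac12\beta\sqrt{3\log p}+\tfrac34\log p.$$

This proves (15).

*Step 3: parts (i) and (ii).* We have $1-J_0(x)\asymp\min(1,x^2)$. Step 1 and Lemma 1(b) therefore give $\sum_{\mathcal O}\mathrm E\min\{1,\mathsf A_e^2/(\Lambda B)^2\}=O(1)$, so Lemma 5 applies.

Choose $u'$ with $N\Pr(|\xi_2|>u')\to\ell\in(0,\infty)$, and put

$$F(\xi)=1-J_0(s\sqrt W/B)\,\mathbf 1\{|\xi_2|\le u'\}.$$

Conditionally on $|\xi_2|>u'$ we have $e^{\xi_2^2/2}=o_P(N)$, and hence $W=o_P(B^2)$. Thus $N\mathrm EF(\xi)=\Psi(s)+\ell+o(1)$.

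The same holds for $F^\pm$. Indeed, outside the negligible event $|\xi_2|>T^{\delta/2}$, a shift of size $T^{-\delta}$ multiplies $W$ by $1+o(1)$. Such a factor changes $J_0(x)$ by $o(1)\min(1,x^2)$. Also $u'T^{-\delta}\to0$.

Lemmas 5 and 6 now give

$$\mathrm E\Bigl[\exp\Bigl\{\frac{\mathrm is}{\Lambda B}\sum_{\mathcal O}S^e(a)\Bigr\}\mathbf 1\Bigl\{\max_{\mathcal O}|\bar Z_e|\le u'\Bigr\}\Bigr]=e^{-\Psi(s)}e^{-\ell}+o(1).$$

The same argument applies without the indicator, with $\ell=0$. Diagonal entries are negligible by (13) and (15). Finally, $\sqrt TM_q=\max_{\mathcal O}|\bar Z_e|+O(T^{-\delta})$ w.h.p. This proves (i), (ii) and the asserted independence in these phases.

*Step 4: part (iii).* Put $\Gamma_e=u(\bar R_e-u)$. Apply Lemma 6 to Laplace functionals. It shows that the points $(\Gamma_e,\bar Z_e)$, $e\in\mathcal O$, converge on each set $(-J,\infty)\times\mathbb R$ to a Poisson process with intensity $e^{-x}dx\,d\Phi(z)$.

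The two largest values $\Gamma_{(1)}\ge\Gamma_{(2)}$ are therefore tight, and their gap is bounded away from zero in probability. So w.h.p. $e^*$ is the $\mathcal G$-measurable maximizer of $\Gamma_e$, and $\bar Z_{e^*}=O_P(1)$. By Lemma 4, $\phi_{e^*}$ is asymptotically uniform modulo $2\pi$. With $c'=\beta/(2u)\sim a/(2a_*)\to\infty$, (13) gives

$$\log|S^{e^*}(a)|=\log\Lambda+\beta u/2+c'\{\Gamma_{(1)}+o_P(1)\}.$$

Next, $\sum_{\mathcal O}\exp(2\Gamma_e+\bar Z_e^2/4)=O_P(1)$. To see this, restrict the sum to $\Gamma_e\le J$ and $|\bar Z_e|\le3\sqrt{\log p}$; by Lemma 1(b) its mean is then $O(e^J)$. Consequently

$$\sum_{\mathcal O\setminus\{e^*\}}|S^e(a)|\le\Lambda e^{\beta u/2}\exp\{(c'-2)\Gamma_{(2)}+o(c')\}\,O_P(1)=o_P(|S^{e^*}(a)|).$$

The diagonal entries are negligible by (15), since $u\sim2\sqrt{\log p}$. The maximum $\Gamma_{(1)}$ has the standard Gumbel limit.

Independence from $M_q$ follows from Lemma 6, with $F$ the indicator of $\{u(\xi_1-u)>x\}\cup\{|\xi_2|>u'\}$. The intersection of these two events has probability $O(N^{-2})$. ∎

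**Proof of Theorem 2.** Compare $U_q(a)$ with the statistic $U_q^0(a)$ computed from $\mathbf z_t$. Only the $O(p)$ entries involving component 1 differ. For these, the constants $\pi_k^e$ change by $O(\theta)$, which can be absorbed into $\Delta_e$ in (9). Hence (13) holds with the same $\Lambda_e$ and $r_e$.

Expand $Y_t^e$ in $\theta$. The first-order term has mean zero unless $e=e_0=(1,2,1)$. The first-order term of $Y_s^eY_t^e$ always has mean zero, since it is odd in the first component of $\mathbf z$. By Lemma 1(a), w.o.p. all $R_e$ and $Z_e$ change by $O(T^{-1/3})$, except that $Z_{e_0}$ also gains $2\sqrt{\gamma\log p}$.

By (15), the affected entries other than $e_0$ are negligible in both statistics, and so is $e_0$ in $U_q^0(a)$. The phase of $e_0$ under (6) is asymptotically uniform, by the argument in Lemma 4. Therefore

$$\log\{|S^{e_0}(a)|/\Lambda\}=\gamma\log p+O_P(\beta+\sqrt{\log p}).$$

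For $c<\infty$, compare this with $\log B\sim\gamma(c)\log p$. For $c=\infty$, it is $o_P(\beta\sqrt{\log p})$. So $U_q(a)/U_q^0(a)\to1$ in probability if $\gamma<\gamma(c)$, while $e_0$ dominates if $\gamma>\gamma(c)$. ∎

For the low orders, put $H_t^e(a)=\sqrt{a!}\,T^{-a/2}S_t^e(a)$ and $X_e=|Z_e|/\sqrt{L_e}$. Under Assumption 3, $Y_t^e$ is within $C\eta_T$ in $L^2$ of $(\mathbf A_0\mathbf z_t)_i(\mathbf A_0\mathbf z_{t-\tau})_j$. The latter is a martingale difference with variance $1-O(\eta_T^2)$. In particular, $\max_e|L_e-1|=o(1)$ w.o.p.

**Lemma 7.** *Under Assumptions 1 and 3, there are constants $C_a=Ca\,e^{\eta_T'a}$, with $\eta_T'\to0$, such that the following holds w.o.p. For all $e$, all even $a\le\log p$ and all $b\in[0,1]$,*

$$|H_T^e(a)|\le C_ae^{X_e^2/4},$$

$$H_T^e(a)\ge C_a^{-1}\exp\{a(1+b)^2-3ab^{3/2}\}\quad\text{if }X_e\ge2\sqrt a\,(1+b).$$

**Proof.** Write $x=X_e$. By (9), $H_T^e(a)/(\sqrt{a!}L_e^{a/2})$ is the coefficient of $w^a$ in an analytic function equal to $e^{wx-w^2/2}\{1+O(T^{-1/3})\}$ for $|w|\le\sqrt a$. On $|w|=\sqrt a$ we have $\mathrm{Re}(wx-w^2/2)\le x^2/4+a/2$. Cauchy's estimate gives the first bound.

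For $x\ge2\sqrt a$, define

$$r(s)=\frac{x-\sqrt{x^2-4s}}2,\qquad r=r(a),\qquad Q=r^{-a}e^{rx-r^2/2}.$$

On $|w|=r$, the modulus of $e^{wx-w^2/2}$ is largest at $w=r$. So the coefficient is $\mathrm{He}_a(x)/a!+O(T^{-1/3}Q)$, where $\mathrm{He}_a$ is the monic Hermite polynomial.

The recurrence $\mathrm{He}_{k+1}=x\mathrm{He}_k-k\mathrm{He}_{k-1}$ gives $\mathrm{He}_{k+1}/\mathrm{He}_k\ge x-r(k)$ by induction. Since $x-r(s)=s/r(s)$ is decreasing,

$$\log\mathrm{He}_a(x)\ge\int_0^a\log\frac s{r(s)}\,ds=a\log(a/e)+\log Q.$$

The coefficient is thus at least $Q/(C\sqrt a)$. At $x=2\sqrt a$ we have $\sqrt{a!}\,Q\ge e^a$, and in general $\partial_x\log Q=r>0$. Integrating from $2\sqrt a$ to $2\sqrt a(1+b)$ gives the second bound. ∎

**Proof of Theorem 3.** Under $H_0$ we have $p\le\nu_a\le\nu_2\le Cp$. By Chebyshev's inequality, orders above $a_0$ cause a rejection with probability at most $C\sum_{a>a_0}\omega_a^{-2}$.

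For $a\le a_0$, use the result quoted in Section 2.2. Widening the gap from $q$ to $g$ deletes a fraction $O(1/T)$ of the tuples. This changes neither limit, because the terms of $U_q(a)$ are orthogonal and those of $\hat\nu_a$ are nonnegative with equal means. Letting $a_0\to\infty$ gives asymptotic size $\alpha$.

For the power, note that the studentized statistic in (7) equals

$$\{1+o(1)\}\sum_eH_T^e(a)\big/\{\sqrt q\max(\hat\nu_a,p)\},$$

and that $\mathrm E\hat\nu_a=\nu_a\le Cp$.

*Step 1: dense signals and small entries.* By (2),

$$H_t^e(a)=\sqrt{\frac aT}\sum_{q<s\le t}H^e_{s-g-1}(a-1)\Bigl\{\Bigl(Y_s^e-\frac{\mu_e}{\sqrt T}\Bigr)+\frac{\mu_e}{\sqrt T}\Bigr\}.\tag{16}$$

Since $g\ge q+m$, the vector $Y_s$ is independent of the innovations up to time $s-g-1$. Centred terms in (16) more than $g$ steps apart are therefore orthogonal. Also $\mathrm{Var}(\sum c_eY_s^e)\le C\sum c_e^2$, because this sum is a quadratic form in the innovations with Frobenius norm at most $C\|c\|$.

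For $a=2$, these facts show that $\sum_eH_T^e(2)$ has standard deviation $O(p+\|\mu\|)$. Its mean is asymptotic to $\|\mu\|^2/\sqrt2$. This settles the case $\|\mu\|^2/p\to\infty$. Passing to subsequences, we may now assume $\|\mu\|^2\le Cp$.

Let $\mathcal S=\{e:|\mu_e|\le1\}$, and let $\mathcal B$ be its complement, so that $|\mathcal B|\le Cp$. Let $\mathsf m_a$ and $\mathsf d_a$ be the least constants such that

$$\|H_t^e(a)\|_{L^2}\le\mathsf m_a(t/T)^{a/2},\qquad\mathrm{sd}\Bigl\{\sum_{\mathcal S}c_eH_t^e(a)\Bigr\}\le\mathsf d_a(t/T)^{a/2}$$

for all $t$, all $e\in\mathcal S$ and all unit vectors $c$. Apply (16), using the martingale approximation stated before Lemma 7 for the first bound. This gives

$$\mathsf m_a\le\Bigl(1+C\eta_T+\frac{2\sqrt a}{a+1}\Bigr)\mathsf m_{a-1},\qquad\mathsf d_a\le C\mathsf m_{a-1}+\frac{2\sqrt a}{a+1}\mathsf d_{a-1}.$$

Since $\mathsf m_0=1$ and $\mathsf d_0=0$, we get $\mathsf d_a\le Ca\exp(C\eta_Ta+4\sqrt a)$. For even $a$, each $\mathrm EH_T^e(a)$ is nonnegative.

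Fix $\iota>0$. By Chebyshev's and Markov's inequalities,

$$\sum_{\mathcal S}H_T^e(a)\ge-pe^{\iota a}\quad\text{and}\quad\hat\nu_a\le pe^{\iota a}\quad\text{for all even }a\in[a_0,\log p],$$

with probability tending to one as $T\to\infty$ and then $a_0\to\infty$. It therefore suffices to find, for some fixed $\iota>0$, a possibly random even order $a\le\log p$ with $a\to\infty$ and

$$\sum_{\mathcal B}H_T^e(a)\ge pe^{3\iota a}\quad\text{w.h.p.}\tag{17}$$

*Step 2: choosing the order.* Let $\mathcal J(x)=e^{x^2/4}\#\{e\in\mathcal B:X_e\ge x\}$. Only entries with $X_e<2\sqrt a$ can contribute negatively. Lemma 7 and integration by parts give, as $a\to\infty$,

$$\sum_{\mathcal B}H_T^e(a)\ge\mathcal J\bigl(2\sqrt a(1+b)\bigr)e^{-3ab^{3/2}-o(a)}-e^{o(a)}\sup_{y\le2\sqrt a}\mathcal J(y).\tag{18}$$

We show that either of the following implies (17).

(A) For a fixed $\vartheta\in(0,1/2)$, the maximum of $\mathcal J(x)e^{-\vartheta x^2}/p$ over $[0,2\sqrt{\log p}]$ tends to infinity.

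(B) For a fixed $b\in(0,1/16)$, $\max_{\mathcal B}X_e\ge2(1+b)\sqrt{\log p}$.

Under (A), let $x^*$ be a maximizer. Then $x^*\to\infty$, since $|\mathcal B|\le Cp$. Choose an even $a$ with $x^*=2\sqrt a(1+b)$ and $b\to\vartheta^2$. By maximality, the supremum in (18) is at most $\mathcal J(x^*)e^{-8\vartheta ba}$. The first term in (18) therefore dominates. Since $\mathcal J(x^*)\ge pe^{4\vartheta a}$, the right side is eventually at least $pe^{3\vartheta a}$.

Under (B), take the largest even $a\le\log p$. The first term in (18) is at least $pe^{ba}$. If the supremum is at most $pe^{ba/2}$, then (17) follows. Otherwise the argument for (A) applies with $\vartheta=b/16$.

*Step 3: verifying (A) or (B).* We may take $\varepsilon<1/2$. Put $\lambda=\lambda_k$, which tends to infinity, and $y=\min(\lambda,\sqrt{2\log k})$.

If $y\le\varepsilon\lambda/2$, then $k\le\sqrt p$. The strongest entry has $|Z_e|\ge(1+\varepsilon)\lambda-O_P(1)$, and $(1+\varepsilon)\lambda\ge2\sqrt{\log p}+\varepsilon\lambda/2$. Hence (B) holds.

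Otherwise, consider the $k$ strongest entries. Let $\mathcal N$ count those for which the centred and standardized $\mathrm{sgn}(\mu_e)Z_e$ exceeds $y-\varepsilon\lambda/2$. By Lemma 1(b),

$$\mathrm E\mathcal N\ge k\exp(-y^2/2+\varepsilon^2\lambda^2/9)\to\infty.$$

The long-run correlation matrix $\Omega$ of these variables has bounded norm, by the variance bound in Step 1. For their Gaussian counterparts, the Hermite expansion and Schur's inequality $\|\Omega^{\circ n}\|_2\le\|\Omega\|_2$ bound the variance of the count by $\|\Omega\|_2$ times its mean. Applying Lemma 1(b) to pairs gives

$$\mathrm E\mathcal N^2\le\{1+o(1)\}(\mathrm E\mathcal N)^2+C\,\mathrm E\mathcal N.$$

So w.h.p. at least $k\exp(-y^2/2+\varepsilon^2\lambda^2/10)$ entries of $\mathcal B$ have $X_e\ge\lambda+y+\varepsilon\lambda/4$.

If $k\le\sqrt p$, then $\lambda+y=2\sqrt{\log p}$ and $\lambda\ge\sqrt{\log p}$, so (B) holds. If $k>\sqrt p$, then $y=\lambda$ and $k=pe^{-\lambda^2/2}$. In that case $\mathcal J(2\lambda)\ge pe^{\varepsilon^2\lambda^2/10}$, and (A) holds with $\vartheta=\varepsilon^2/50$. ∎

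**Proof of Theorem 4.** Take Gaussian innovations and disjoint sets of components $I_1,J_1,I_2,J_2$, each of size $d=\lfloor p/4\rfloor$. Put $\varpi=24/d^2$, $\eta=T^{-1/4}$ and $n=T-1$. Call $h_k$ *large* if $h_k>\sqrt{\log p}$, and *small* otherwise. There are at most $\sqrt p$ large values.

*Step 1: the prior.* Let $\boldsymbol\Theta$ be a $d\times d$ matrix with i.i.d. symmetric entries. For each small $h_k$, an entry equals $\pm h_k/\sqrt T$ with total probability $\varpi$; otherwise it is zero. When $\|\boldsymbol\Theta\|_2\le\eta$, set

$$\mathbf x_{I_1,t}=\boldsymbol\Theta\mathbf z_{J_1,t-1}+(\mathbf I-\boldsymbol\Theta\boldsymbol\Theta^\top)^{1/2}\mathbf z_{I_1,t}.$$

Independently, each $i\in I_2$ selects at most one pair $(j,k)$ with $j\in J_2$ and $h_k$ large, each pair having probability $\varpi$. For a selected pair, set

$$x_{i,t}=\theta_kz_{j,t-1}+(1-\theta_k^2)^{1/2}z_{it},\qquad\theta_k=h_k/\sqrt T.$$

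All remaining components equal their innovations.

The entries of $\boldsymbol\Theta$ are bounded by $\sqrt{\log p/T}$, and its row and column variances are $O(1/T)$. The matrix Bernstein inequality (Tropp, 2012) gives

$$\Pr(\|\boldsymbol\Theta\|_2>\eta)\le2d\exp\{-T^{1/4}/(C\sqrt{\log p})\}\to0.$$

Also, w.h.p. no $j$ is selected three times. So Assumption 3 holds w.h.p.

In each block, the number of positions carrying one of that block's first $k$ values is binomial with mean $24k$. It falls below $k$ with probability at most $e^{-3k}$. Hence the prior eventually gives $\mathcal A(\mathbf h)$ mass at least $1/2$.

Let $\mathcal L_1$ and $\mathcal L_2$ be the mixture likelihood ratios of the two blocks, the first restricted to $\|\boldsymbol\Theta\|_2\le\eta$. They are independent under the null. For any test $\varphi$,

$$\mathrm E_0(\varphi\mathcal L_1\mathcal L_2)\le(\mathrm E_0\mathcal L_1^2\,\mathrm E_0\varphi)^{1/2}+\mathrm E_0|\mathcal L_2-1|.$$

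It remains to prove that $\mathrm E_0\mathcal L_1^2=O(1)$ and $\mathrm E_0|\mathcal L_2-1|\to0$.

*Step 2: small values.* The $n$ pairs $(\mathbf x_{I_1,t},\mathbf x_{J_1,t-1})$ are i.i.d., with identity marginal covariances and cross-covariance $\boldsymbol\Theta$. Gaussian integration gives

$$\mathrm E_0\mathcal L_1^2=\mathrm E\bigl[\det(\mathbf I-\boldsymbol\Theta^\top\boldsymbol\Theta')^{-n};\ \|\boldsymbol\Theta\|_2,\|\boldsymbol\Theta'\|_2\le\eta\bigr],$$

where $\boldsymbol\Theta'$ is an independent copy. Write $\mathbf u_i$ and $\mathbf u_i'$ for the rows. The determinant equals $\prod_i(1-\mathbf u_i'^\top\mathbf B_i\mathbf u_i)$, where $\mathbf B_i=(\mathbf I-\sum_{l<i}\mathbf u_l\mathbf u_l'^\top)^{-1}$.

On the stated event, $|\mathbf u_i|,|\mathbf u_i'|\le\eta$ and $\|\mathbf B_i\|_2\le b_0=(1-\eta^2)^{-1}$. Keep only these restrictions, and integrate the rows in reverse order.

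Let $\mathbf M_k=\mathrm E[\mathbf u^{\otimes k};|\mathbf u|\le\eta]$. For any fixed $\mathbf B$ with $\|\mathbf B\|_2\le b_0$, and with expectations restricted to $|\mathbf u|,|\mathbf u'|\le\eta$,

$$\mathrm E(1-\mathbf u'^\top\mathbf B\mathbf u)^{-n}=\sum_k\binom{n+k-1}k\langle\mathbf M_k,\mathbf B^{\otimes k}\mathbf M_k\rangle\le\mathrm E(1-b_0\mathbf u'^\top\mathbf u)^{-n}.$$

For $|x|\le2\eta^2$, the even part of $(1-x)^{-n}$ is

$$(1-x^2)^{-n/2}\cosh(n\,\mathrm{artanh}\,x)\le\cosh(\eta nx)\cosh\{(1+\eta)nx\}\le\cosh\{(1+2\eta)nx\}.$$

Put $b_1=1+3\eta$. By symmetry and independence of the entries,

$$\mathrm E_0\mathcal L_1^2\le\{\mathrm E\cosh(b_1T\Theta_{11}\Theta_{11}')\}^{d^2}\le\exp\Bigl[2d^2\varpi^2\Bigl\{\sum_{\text{small}}\sinh(b_1h_k^2/2)\Bigr\}^2\Bigr].$$

The second step uses $\cosh(xy)-1\le2\sinh(x^2/2)\sinh(y^2/2)$.

The inner sum is $O(p)$. Terms with $k\le\sqrt p$ are $O(\sqrt p)$ each. Terms with $\sqrt p<k\le p/C_1$ are at most $(p/k)^{1-\varepsilon}$. For larger $k$ we have $h_k\le C_1$, so the term is $O(h_k^2)$. Since $d^2\varpi^2=O(p^{-2})$, it follows that $\mathrm E_0\mathcal L_1^2=O(1)$.

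*Step 3: large values.* We have $\mathcal L_2=\prod_i(1+D_i)$ with $D_i=\varpi\sum_{j,k}(\ell_{ijk}-1)$. Here $\ell_{ijk}$ is the likelihood ratio of $n$ Gaussian pairs with correlation $\theta_k$. Under the null, the factors are independent with mean one, given the series in $J_2$. Bounding the Hellinger affinity, it suffices to show that $\sum_i\mathrm E_0\min(|D_i|,D_i^2)\to0$.

Group the values $h_k/\sqrt{\log p}$ into finitely many bins $(b-\varepsilon/2,b]$ with $1+\varepsilon/2\le b\le2$. We may treat the bins separately. The largest index $k$ in a nonempty bin has $\lambda_k\ge(b+\varepsilon/2)\sqrt{\log p}$. Hence

$$\log k/\log p\le(2-b)^2/2-\varepsilon^2/8.$$

Take $r=2/b\in[1,2]$. A Gaussian integral gives $\mathrm E_0\ell^r\le p^{r(r-1)b^2/2+o(1)}$ throughout the bin. Given series $i$, the terms with different $j$ are independent and centred. The inequality $\mathrm E|\sum V_j|^r\le2\sum\mathrm E|V_j|^r$ of von Bahr and Esseen (1965) bounds the contribution of the bin by

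$$Cd^2(k\varpi)^rp^{r(r-1)b^2/2+o(1)}=p^{r\{\log k/\log p-(2-b)^2/2\}+o(1)}\to0.\qquad∎$$

**Proof of Corollary 1.** We argue along subsequences. If $\sum h_k^2/p\to\infty$, Theorem 3 applies directly. Otherwise we may assume that this ratio is bounded.

Choose $\varepsilon'>0$ with $(1+\varepsilon)(1-\varepsilon')>1$. By Theorem 4, for every large $C_1$ and all large $T$, there is a $k\le p/C_1$ with $h_k>(1-\varepsilon')\lambda_k$. A diagonal argument gives such a $k$ with $k=o(p)$. Theorem 3 then applies to every sequence of alternatives in $\mathcal A((1+\varepsilon)\mathbf h)$. ∎

## 5. Conclusions

The statistics $U_q(a)$ do connect a sum to a maximum. The connection takes place at orders of size $\sqrt{T\log p}$, passes through the symmetric stable laws, and ends at the largest standard error. High orders are therefore no substitute for $M_q$. The adaptivity for which the family was designed is already available at orders up to $\log p$, where one scan is optimal, up to a factor $1+\varepsilon$, for every profile.

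Theorems 1 and 2 assume independent, identically distributed, symmetric components. We have not proved them under cross-sectional dependence, or for orders outside $[T^{\epsilon_0},T^{1-\epsilon_0}]$. Theorem 3 allows cross-sectional dependence but takes the components to have unit variance. All results are asymptotic, and we report no simulations.
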